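\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=MidnightBlue]{hyperref}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\title{Validating Alignment via Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A model that meets the requirements it was trained on may still violate others. Shalev-Shwartz and Shashua measure this discrepancy by the \emph{mis-alignment gap}, and prove that estimating it costs no more, up to a constant factor, than estimating the bias of a coin. Their proof combines multilevel Monte Carlo with a fourth-moment calculation, Chebyshev's inequality, and a median of independent runs. We give a simpler proof of the full theorem. Rather than double the sample from one level to the next, we add a single example, and subtract a linear term whose expectation vanishes by symmetry. The remaining correction is small for every possible sample, so the theorem follows from one application of Hoeffding's inequality.
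\end{abstract}

\section{Introduction}

Evaluating a model against a large family of requirements involves two kinds of uncertainty. We can inspect only some of the requirements, and we can test each of them on only some examples. Inspecting more requirements averages away the first uncertainty, but not the second. A driving policy that barely meets a braking requirement, for instance, will often appear to violate it in a short test. Since violations are penalized and spare margin earns no credit, short tests systematically overstate the penalty. Making every test long reduces this bias, but multiplies the cost.

Shalev-Shwartz and Shashua~\cite{sss2026} study this problem in their Aligned-PAC framework. Their main validation result, the multilevel validation theorem, shows that the extra cost is avoidable: many short tests give a rough answer, and a few long tests correct it. The corrections they use are typically small but occasionally large. Their analysis therefore bounds the variance of each correction through fourth moments, obtains an estimate that succeeds with constant probability, and then repeats the procedure to raise the confidence.

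Our observation is that the corrections can be chosen so that they are never large. One additional example can move an average only slightly. Moreover, because the order of the examples is irrelevant, the first-order effect of this move has mean zero and can be discarded. Only a second-order remainder is left, and it is small in the worst case. The estimator becomes a sum of independent bounded terms, and needs neither a moment analysis of the corrections nor a separate stage for confidence.

\section{The validation framework}

We recall the setting of~\cite{sss2026}. A requirement is represented by a \emph{proxy} $t=(\ell_t,\mathcal D_t,\tau_t)$, whose components are a loss with values in $[0,1]$, a distribution over examples, and a threshold in $[0,1]$. Proxies come from a population $\mathcal T$, and $\mathcal T_{tr}$ denotes the empirical distribution of those used in training. We condition on training throughout, so $\mathcal T_{tr}$ and the learned hypothesis $h$ are fixed. For a proxy $t$ and a proxy distribution $\mathcal Q$, put
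\[
f_t(u)=\max\{u-\tau_t,0\}^2,\qquad
r_t=\E_{x\sim\mathcal D_t}\ell_t(h,x),\qquad
R(h;\mathcal Q)=\E_{t\sim\mathcal Q}f_t(r_t).
\]

\begin{definition}[Mis-alignment gap~\cite{sss2026}]
The gap of $h$ is the difference of risks $G(h)=R(h;\mathcal T)-R(h;\mathcal T_{tr})$.
\end{definition}

The evaluator can draw independent proxies from $\mathcal T$ and from $\mathcal T_{tr}$. With each proxy it receives $\ell_t$, $\tau_t$, and access to fresh examples from $\mathcal D_t$. Its task is to output $\widehat G$ such that
\begin{equation}\label{eq:goal}
\mathbb P\bigl(|\widehat G-G(h)|\leq\epsilon\bigr)\geq1-\delta.
\end{equation}
The total number of examples drawn is its \emph{sample complexity}, and the number of draws from $\mathcal T$ is its \emph{proxy complexity}. It is \emph{nonadaptive} if its allocation is fixed before any data are seen.

\section{Validating Alignment One Example at a Time}

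Let $M_k$ be the average loss of $h$ on the first $k$ examples of a proxy $t$. The empirical score $f_t(M_k)$ can overestimate $f_t(r_t)$ by order $1/k$ in expectation. Averaging such scores thus calls for order $\epsilon^{-1}$ examples on each of order $\epsilon^{-2}$ proxies. A multilevel estimator avoids this cubic cost by writing the expected score of a long test as a telescoping sum and estimating each term separately. The question is which terms to use.

\subsection{The difficulty with doubling}

The estimator of~\cite{sss2026} doubles the sample size between levels. If $A$ and $B$ are the averages of the two halves of a sample, its correction is
\[
f_t\Bigl(\frac{A+B}2\Bigr)-\frac{f_t(A)+f_t(B)}2.
\]
The range of this quantity does not shrink as the sample grows. With threshold zero and fair Bernoulli losses it equals $-(A-B)^2/4$, which takes both values $0$ and $-1/4$ at every level. Hoeffding's inequality would therefore ask for order $\epsilon^{-2}$ copies even at the most expensive level, bringing back the cubic cost. The proof in~\cite{sss2026} gets around this with variances and medians. We change the correction instead.

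\subsection{An estimator with bounded corrections}

We use one level for each sample size $k=1,2,3,\ldots$. A level-$k$ correction is computed from a proxy $t\sim\mathcal Q$ and $k$ independent examples from $\mathcal D_t$. It is $C_1=f_t(M_1)$ for $k=1$, and
\begin{equation}\label{eq:correction}
C_k=f_t(M_k)-f_t(M_{k-1})-f_t'(M_k)\,(M_k-M_{k-1})
\qquad\text{for }k\geq2.
\end{equation}
The derivative is evaluated at $M_k$, which treats all $k$ examples alike. For this reason the last term has mean zero, and the expectations of the corrections telescope. At the same time, this term turns $-C_k$ into the Taylor remainder of a step of length at most $1/k$. Hence $|C_k|\leq k^{-2}$ for every sample.

Choose
\[
K=\lceil1/\epsilon\rceil,\qquad
N=6\epsilon^{-2}\log(2/\delta),\qquad
N_k=\lceil Nk^{-5/2}\rceil.
\]
For each $k\leq K$, generate $N_k$ copies $C_k^{(1)},\ldots,C_k^{(N_k)}$ of the level-$k$ correction. Do this for both $\mathcal Q=\mathcal T$ and $\mathcal Q=\mathcal T_{tr}$, drawing the proxy and examples of every copy independently of all other copies. Then set
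\begin{equation}\label{eq:estimator}
Z_{\mathcal Q}=\sum_{k=1}^K\frac1{N_k}\sum_{a=1}^{N_k}C_k^{(a)},
\qquad
\widehat G=Z_{\mathcal T}-Z_{\mathcal T_{tr}}.
\end{equation}
The exponent $5/2$ balances two quantities. Level $k$ consumes $kN_k$ examples, and adds $1/(k^4N_k)$ to the sum of squared ranges in Hoeffding's inequality. Apart from rounding, both are proportional to $k^{-3/2}$, which is summable.

\begin{theorem}[Multilevel validation]\label{thm:main}
Let $0<\epsilon\leq1/2$ and $0<\delta\leq1/4$. The nonadaptive estimator in Equation~\ref{eq:estimator} satisfies Equation~\ref{eq:goal}. It always uses at most
\[
38\,\epsilon^{-2}\log(2/\delta)=O\bigl(\epsilon^{-2}\log(1/\delta)\bigr)
\]
examples for the two risks together, and at most half as many draws from $\mathcal T$.
\end{theorem}

This is Theorem~2 of~\cite{sss2026}, with the same assumptions and parameter range, and with deterministic budgets. Appendix~\ref{app:main} contains the complete proof, whose only external ingredient is Hoeffding's inequality. It shares with the original argument the telescoping principle and the elementary bias bound for an empirical score. It does without the fourth-moment expansion, the variance bound for the corrections, Chebyshev's inequality, the repeated runs and their median, and the union bound over the two risks. As a by-product the constant is smaller: the parameters of~\cite{sss2026}, which were not tuned for this purpose, give a leading constant of about $12{,}000$.

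\subsection{Optimality of the rate}

Neither budget can be reduced by more than a constant factor. This is a separate result, Theorem~3 of~\cite{sss2026}, which we include for completeness.

\begin{theorem}[Matching lower bounds~\cite{sss2026}]\label{thm:lower}
Let $0<\epsilon\leq1/8$ and $0<\delta\leq1/4$. An estimator, adaptive or not, that satisfies Equation~\ref{eq:goal} on every instance has worst-case sample complexity at least $\log(1/\delta)/(256\epsilon^2)$. The same bound holds for its proxy complexity, even if it is told $r_t$ for every proxy it draws.
\end{theorem}

The proof in Appendix~\ref{app:lower} is the testing reduction of~\cite{sss2026}, arranged so that one family of instances yields both bounds. It plays no role in the proof of Theorem~\ref{thm:main}.

\section{Related Work}

\paragraph{Multilevel estimation of nested expectations.}
The framework and both rates are due to Shalev-Shwartz and Shashua~\cite{sss2026}. Telescoping across levels, and balancing the cost of a level against its fluctuations, are the basic ideas of multilevel Monte Carlo~\cite{giles2008}; we use both. The two-halves correction is the standard choice for nested expectations~\cite{bujok2015,giles2018}. Drawing its level at random gives a compact unbiased estimator~\cite{blanchet2015}. A concise recent treatment is that of Nguyen~\cite[Sections~4.1 and~6.4]{nguyen2026}. This route still needs fourth moments, Chebyshev's inequality, and a median, and it adds a truncation step to make the budget deterministic. Nguyen also describes two preprints of Dewasurendra on outer functions with kinks, which we know only through that description.

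\paragraph{Unit increments and the jackknife.}
The SUMO estimator of a log marginal likelihood~\cite{luo2020} already telescopes over consecutive sample sizes. Its increments retain the first-order term, and the bounds of Ishikawa and Goda~\cite{ishikawa2021} on its variance and cost both grow logarithmically with the truncation level. Our correction is also a close relative of the jackknife~\cite{quenouille1956}. Averaging $C_k$ over the choice of the last example cancels the linear term and leaves $-1/(k-1)$ times Quenouille's estimate of bias. The jackknife is usually applied to cancel the leading terms of a bias expansion~\cite{gordy2010,jiao2017}. Here such corrections are summed over all sample sizes up to $K$, and no expansion of the bias is needed.

\paragraph{Reverse martingales and Bernstein polynomials.}
The symmetry we use is the classical reverse-martingale property of sample means. It has been applied to Bernoulli factories~\cite{latuszynski2011} and to sequential estimation of convex functionals~\cite{manole2021}. For Bernoulli losses, the expected score of a fixed proxy is the degree-$k$ Bernstein polynomial of $f_t$, and the $k^{-2}$ decay of consecutive differences follows from a classical formula of Aram\u a~\cite{arama1957}. Our contribution is to combine these familiar ingredients into multilevel corrections with a worst-case bound, so that the optimal high-confidence guarantee follows directly. We are not aware of an earlier proof along these lines.

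\section{Discussion and Open Problems}

Optimal validation rests on two properties of a sample mean: it ignores the order of the examples, and it depends little on any one of them. The first makes the corrections in Equation~\ref{eq:correction} telescope in expectation. The second, together with smoothness, makes them uniformly small.

\paragraph{Other losses.}
Convexity serves only to fix signs. For any outer loss with values in $[0,1]$ and a $\beta$-Lipschitz derivative, the same steps give $|C_k|\leq\beta/(2k^2)$ for $k\geq2$ and a bias of at most $\beta/(8K)$ per risk. The rate is unchanged, with constants depending on $\beta$. The argument does rely on smoothness and on bounded inner losses. In particular, it says nothing about the pass/fail loss, which~\cite{sss2026} treats by other methods in its margin certificate and its boosting theorem.

\paragraph{The length of the longest test.}
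Like the original estimator, ours tests a few proxies on order $1/\epsilon$ examples. Some requirements may come with only a limited supply of examples. We leave open how short the longest test can be while the total budget remains optimal.

\appendix
\section{Analysis of the Estimator}
\label{app:main}

The derivative $f_t'(u)=2\max\{u-\tau_t,0\}$ is nondecreasing and $2$-Lipschitz. Integrating $f_t'(s)-f_t'(v)$ from $v$ to $u$ therefore gives
\begin{equation}\label{eq:taylor}
0\leq f_t(u)-f_t(v)-f_t'(v)(u-v)\leq(u-v)^2.
\end{equation}
Expectations below are over both $t\sim\mathcal Q$ and the losses $X_1,X_2,\ldots\in[0,1]$ of its examples. Given $t$, these losses are i.i.d.\ with mean $r_t$.

\begin{lemma}[Range and bias]\label{lem:corrections}
Each $C_k$ lies in a fixed interval of length $k^{-2}$, and
\[
0\leq\E Z_{\mathcal Q}-R(h;\mathcal Q)\leq\frac1{4K}.
\]
\end{lemma}
\begin{proof}
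We have $C_1\in[0,1]$. For $k\geq2$, the step $M_k-M_{k-1}=(X_k-M_{k-1})/k$ has absolute value at most $1/k$. Equation~\ref{eq:taylor} with $u=M_{k-1}$ and $v=M_k$ gives $C_k\in[-k^{-2},0]$.

Permuting $X_1,\ldots,X_k$ changes neither $M_k$ nor their joint law with $t$, so $\E[f_t'(M_k)X_i]$ is the same for all $i\leq k$. Both $M_k$ and $M_{k-1}$ are averages of such $X_i$, and hence
\[
\E\bigl[f_t'(M_k)(M_k-M_{k-1})\bigr]=0.
\]
Thus $\E C_k=\E f_t(M_k)-\E f_t(M_{k-1})$ for $k\geq2$, and $\E Z_{\mathcal Q}=\sum_{k=1}^K\E C_k=\E f_t(M_K)$. Finally, take expectations in Equation~\ref{eq:taylor} with $u=M_K$ and $v=r_t$. Given $t$, the average $M_K$ has mean $r_t$ and variance at most $1/(4K)$. The linear term therefore vanishes, and the bias bound follows.
\end{proof}

We use Hoeffding's inequality in the following form~\cite[Theorem~2]{hoeffding1963}. If $S$ is a finite sum of independent random variables lying in fixed intervals of lengths $c_i$, then for every $s>0$,
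\[
\mathbb P\bigl(|S-\E S|\geq s\bigr)\leq2\exp\Bigl(-2s^2\Big/\sum\nolimits_ic_i^2\Bigr).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both parts use $\sum_{k\geq1}k^{-3/2}\leq1+\int_1^\infty x^{-3/2}\,dx=3$.

\emph{Accuracy.} By Lemma~\ref{lem:corrections}, the biases of $Z_{\mathcal T}$ and $Z_{\mathcal T_{tr}}$ both lie in $[0,\epsilon/4]$, so $|\E\widehat G-G(h)|\leq\epsilon/4$. Moreover, $\widehat G$ is a sum of independent terms $\pm C_k^{(a)}/N_k$. Level $k$ supplies $2N_k$ of them, each in an interval of length $1/(k^2N_k)$. Consequently,
\[
\sum_ic_i^2=\sum_{k=1}^K\frac2{k^4N_k}
\leq\frac2N\sum_{k=1}^Kk^{-3/2}
\leq\frac6N=\frac{\epsilon^2}{\log(2/\delta)}.
\]
Hoeffding's inequality gives $\mathbb P(|\widehat G-\E\widehat G|\geq3\epsilon/4)\leq2(\delta/2)^{9/8}\leq\delta$, which proves Equation~\ref{eq:goal}.

\emph{Budgets.} The number of examples is
\[
2\sum_{k=1}^KkN_k
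\leq2\sum_{k=1}^K\bigl(Nk^{-3/2}+k\bigr)
\leq6N+K(K+1)
\leq38\,\epsilon^{-2}\log(2/\delta),
\]
since $K(K+1)\leq3\epsilon^{-2}$ for $\epsilon\leq1/2$, and $\log(2/\delta)\geq2$ for $\delta\leq1/4$. The number of draws from $\mathcal T$ is $\sum_kN_k$, which is at most half the number of examples.
\end{proof}

\section{Proof of the Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $b\in\{0,1\}$, let $t_b$ have loss $\ell(h,x)=x$, threshold zero, and example distribution concentrated on $x=b$. Let $\mathcal T$ choose $t_1$ with probability $p$ and $t_0$ otherwise. Fix the training outcome in which every proxy is $t_0$, the same for all $p$. Then $G(h)=p$.

Each fresh proxy carries an independent $\operatorname{Bernoulli}(p)$ bit, which stays hidden until an example is drawn from it. An estimator limited to $m$ examples thus sees at most $m$ such bits. So does an estimator limited to $m$ fresh proxies, even when it is told each $r_t$. Unseen bits are independent of the past, so in either case the estimator can be simulated from $m$ i.i.d.\ bits.

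Now take $p=1/2\pm2\epsilon$. Comparing $\widehat G$ with $1/2$ identifies the sign with error probability at most $\delta$. The relative entropy between the two laws of one bit is $4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\leq64\epsilon^2$. By additivity of relative entropy and the data-processing inequality,
\[
64\,m\epsilon^2\geq(1-2\delta)\log\frac{1-\delta}\delta\geq\frac14\log(1/\delta),
\]
where the last step uses $1-2\delta\geq1/2$ and $1-\delta\geq\sqrt\delta$.
\end{proof}

\end{document}
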